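\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bu}{\bar{\mathbf{u}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Sufficiency of the Stochastic Maximum Principle:\\
A Sharp H\"older Threshold under Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a control satisfying the stochastic maximum principle must be optimal,
if the running and terminal costs are not convex in the state. The system is linear
with additive, possibly degenerate noise, the costs are deterministic, and the
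control set is compact. Suppose that the control acts in the directions of the noise,
and that the noise needs $\nu$ integrations to reach all controllable directions. For
every such system with $\nu\geq1$ and every $\beta<2\nu/(2\nu+1)$, we construct a
cost, $C^1$ in the state and uniformly convex in the control, for which the minimizer
of the Hamiltonian is $\beta$-H\"older and a continuum of non-optimal controls satisfy
the principle. The exponent is sharp: if the minimizer is unique and $\beta$-H\"older
with $\beta>2\nu/(2\nu+1)$, the principle is sufficient, for $C^1$ running costs,
$C^2$ terminal costs with bounded derivatives and a convex mean-field term. The case of
equality is left open. Finally, whenever some controllable direction lies outside the
range of the noise, we give a $C^\infty$ cost, linear in the control, for which the
principle is not sufficient.
\end{abstract}

\textbf{Key words}: Stochastic maximum principle, sufficient condition, degenerate
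noise, Kalman condition, non-uniqueness for forward-backward equations.

\section{Introduction}

We study the controlled equation
\begin{equation}\label{state}
dX(t)=\big(AX(t)+Bu(t)\big)\,dt+\sigma\,dW(t),\qquad X(0)=x_0\in\R^n,
\end{equation}
together with the cost functional
\begin{equation}\label{cost}
\J(u)=\E\Big[\int_0^Tf(t,X(t),u(t))\,dt+h(X(T))\Big]+G\big(\E[X(T)]\big).
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $u$ takes values in a compact set
$U\subset\R^l$, and $f,h,G$ are deterministic. The matrices $A,B,\sigma$ are constant,
and $\sigma\sigma^\top$ may be singular.

By the stochastic maximum principle (SMP) of Bensoussan \cite{Ben} and Peng
\cite{Peng}, an optimal control minimizes the Hamiltonian along its own state and
adjoint processes. We call any control with this property an \emph{extremal}. Alia and
Alia \cite{AA} obtain the SMP for costs of the form \eqref{cost} from backward
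stochastic partial differential equations. They prove that an extremal is optimal if
the Hamiltonian, $h$ and $G$ are convex \cite[Theorem 6.1]{AA}, as in the classical
theory \cite{YZ}, and they remark that these hypotheses can be weakened. When the
Hamiltonian has a unique minimizer, they also rewrite the SMP as a closed
forward-backward system, without specifying how regular the minimizer has to be
\cite[Remark 4.5]{AA}. Whether every solution of such a system is optimal also matters
for numerical methods that are designed to solve the minimum condition \cite{KSS,JX}.

It is known that noise can replace convexity. With Lipschitz coefficients and uniformly
elliptic noise, forward-backward equations have only one solution \cite{MPY,Del}; see
\cite{DG} for less regular coefficients. If the noise is degenerate but the control
acts in its directions, dynamic programming still yields the value function and an
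optimal feedback \cite{FT,Mas}. This does not exclude other extremals.

Our purpose is to find how far convexity can be removed for \eqref{state}. Let
$\mathcal K$ be the controllable subspace of $(A,B)$. If $\ran B\subset\ran\sigma$, put
\begin{equation}\label{index}
\nu=\min\big\{j\geq0:\ \mathcal K\subset\ran[\sigma,A\sigma,\dots,A^j\sigma]\big\},
\qquad \beta_*=\frac{2\nu}{2\nu+1}.
\end{equation}
Under the regularity assumption \textbf{(H)} of Section \ref{s3}, which includes
convexity of $G$ only, we prove the following.
\begin{enumerate}
\item[(a)] If $\ran B\subset\ran\sigma$, $\nu\geq1$ and $\beta<\beta_*$, there is a
cost for which the minimizer of the Hamiltonian is unique and $\beta$-H\"older, and
which has a continuum of non-optimal extremals (Theorem \ref{main}).
\item[(b)] If $\ran B\subset\ran\sigma$ and the minimizer is unique and
$\beta$-H\"older with $\beta>\beta_*$, every extremal is optimal (Theorem \ref{suff}).
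\item[(c)] If $\mathcal K\not\subset\ran\sigma$, there is a $C^\infty$ cost, linear in
the control, with a non-optimal extremal (Theorem \ref{smooth}).
\end{enumerate}
For a particle whose acceleration is the control plus white noise, $\beta_*=2/3$. In
all our examples the value function is identically zero, so the failure is not caused
by a singularity of the value function.

The exponent arises as follows. Let the minimizer oscillate with wavelength $\eps$ and
amplitude $\eps^\beta$ in a direction that the noise reaches last. The noise averages
this oscillation in time $\eta=\eps^{2/(2\nu+1)}$, and each such time step multiplies
the adjoint process by a random shear of size $\eps^{\beta-1}\eta$. Over a unit time
the shears add up to $\eps^{\beta-1}\sqrt\eta=\eps^{\beta-\beta_*}$. If this is large,
a small martingale correlated with the shears produces a large drift. We use this drift
to steer a nonzero adjoint process to zero.

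The numbers $2\nu/(2\nu+1)$ already appear in sufficient conditions for pathwise
uniqueness of degenerate SDEs with H\"older drift \cite{CdR,CHM}. The proof of (b) uses
the stochastic sewing argument of L\^e \cite{Le}, and the growth behind (a) is that of
nilpotent random linear systems \cite{PW}. To our knowledge, the examples (a) and (c)
and the resulting sharp threshold for the SMP are new.

The paper is arranged as follows. Section \ref{s2} collects notations and Gaussian
estimates, and Section \ref{s3} states the problem. The main example is stated in
Section \ref{s4} and constructed in Section \ref{s5}. Section \ref{s6} proves the
matching sufficient condition, and Section \ref{s7} treats smooth costs.

\section{Preliminaries}\label{s2}

\subsection{Notations}

The filtration $(\mathcal F_t)$ is the augmented filtration of $W$, and
$\E_t=\E[\,\cdot\,|\mathcal F_t]$. We write $\|\cdot\|_2$ for the norm of
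$L^2(\Omega)$ and $[\psi]_\beta$ for the $\beta$-H\"older seminorm in $x$, where
$0<\beta\leq1$. The positive constants $K$ and $c$ may change from line to line. We set
\[
\mathcal K=\ran[B,AB,\dots,A^{n-1}B],\qquad B(t)=e^{-tA}B,\qquad
\sigma(t)=e^{-tA}\sigma .
\]
The subspace $\mathcal K$ is invariant under $A$. We denote by $\partial_v$ the
derivative in the direction $v$, by $D$ the gradient along $\mathcal K$, and we put
$D_B=B^\top D$.

\subsection{The Ornstein--Uhlenbeck semigroup}

Let $P_t\psi(x)=\E\psi(e^{tA}x+\Theta_t)$, where
$\Theta_t=\int_0^te^{(t-s)A}\sigma\,dW(s)$. In this subsection
$\ran B\subset\ran\sigma$, $0<\beta\leq1$ and
\[
\alpha=(1-\beta)(\nu+\tfrac12).
\]
Note that $\alpha<1/2$ if and only if $\beta>\beta_*$. The next lemma is a standard
consequence of the cost of fast controls \cite{Sei}.

\begin{lemma}\label{smoothing}
Let $\psi$ be bounded and continuous, and $0<t\leq T$. Then $DP_t\psi$ and
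$DD_BP_t\psi$ exist and are continuous in $x$, and
\begin{align*}
\|D_BP_t\psi\|_\infty&\leq Kt^{-1/2}\|\psi\|_\infty,&
[D_BP_t\psi]_1&\leq Kt^{-1/2}[\psi]_1,\\
\|DP_t\psi\|_\infty&\leq Kt^{-\alpha}[\psi]_\beta,&
\|DD_BP_t\psi\|_\infty&\leq Kt^{-\alpha-1/2}[\psi]_\beta .
\end{align*}
\end{lemma}

\begin{proof}
By the Cayley--Hamilton theorem, $e^{-sA}=\sum_{i<n}a_i(s)A^i$ with
$a_i(s)=(-s)^i/i!+O(s^n)$. As $t\to0$, the functions $t^{-i}a_i(t\,\cdot)$ converge in
$L^2(0,1)$ to linearly independent monomials. Hence for $j<n$ there is $g$ with
$\int_0^ta_ig\,ds=\delta_{ij}$ and $\|g\|_{L^2(0,t)}\leq Kt^{-j-1/2}$. For
$v=A^j\sigma z$ this gives $\int_0^te^{(t-s)A}\sigma z\,g(s)\,ds=e^{tA}v$, and the
Cameron--Martin theorem yields
\begin{equation}\label{weight}
\partial_vP_t\psi(x)=\E\Big[\psi(e^{tA}x+\Theta_t)\int_0^tg(s)\,z\cdot dW(s)\Big].
\end{equation}
Taking $j=0$ proves the first two estimates. Taking $j\leq\nu$ gives
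$\|DP_t\psi\|_\infty\leq Kt^{-\nu-1/2}\|\psi\|_\infty$. By mollification at scale
$\rho=t^{\nu+1/2}$, write $\psi=\psi_1+\psi_2$ with
$\|\psi_1\|_\infty\leq K\rho^\beta[\psi]_\beta$ and
$[\psi_2]_1\leq K\rho^{\beta-1}[\psi]_\beta$. This proves the third estimate. The last
one follows from the first and the third, because
$\partial_vP_t\psi=P_{t/2}(\partial_{e^{tA/2}v}P_{t/2}\psi)$ for $v\in\mathcal K$.
Continuity follows from \eqref{weight}.
\end{proof}

\begin{lemma}\label{perturb}
Let $X$ solve \eqref{state} for a progressively measurable $U$-valued $u$, and let
$t<s$. If $\psi$ is bounded and continuous, or is $C^2$ with bounded first and second
derivatives, then
\begin{equation}\label{duhamel}
\E_t\psi(X(s))=P_{s-t}\psi(X(t))+\E_t\int_t^su(r)\cdot D_BP_{s-r}\psi(X(r))\,dr .
\end{equation}
If $\beta>\beta_*$ and both $\psi$ and $D\psi$ are bounded and continuous, then
\begin{equation}\label{average}
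|\E_tD\psi(X(s))|\leq K(s-t)^{-\alpha}[\psi]_\beta .
\end{equation}
\end{lemma}

\begin{proof}
For $C^2$ functions, apply It\^o's formula to $P_{s-r}\psi(X(r))$. For bounded
continuous functions, approximate and use \eqref{weight}. To get \eqref{average}, apply
\eqref{duhamel} to $\partial_v\psi$ with $v\in\mathcal K$. Then use
$P_t\partial_v\psi=\partial_{e^{-tA}v}P_t\psi$ and the last two estimates of Lemma
\ref{smoothing}. The time integral converges since $\alpha+1/2<1$.
\end{proof}

\section{Formulation of the problem}\label{s3}

A control is admissible if it is progressively measurable and $U$-valued. The problem
is to minimize \eqref{cost} over admissible controls, under the following assumption.
\begin{enumerate}
\item[\textbf{(H)}] The function $f$ is Borel and differentiable in $x$. Both $f$ and
$f_x$ are bounded, and continuous in $(x,u)$. The function $h$ is $C^2$ with bounded
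first and second derivatives, and $G$ is convex and $C^1$.
\end{enumerate}
The adjoint process of an admissible control is
\begin{equation}\label{adjoint}
p(t)=\E_t\Big[e^{(T-t)A^\top}\big(h_x(X(T))+G_x(\E[X(T)])\big)
+\int_t^Te^{(s-t)A^\top}f_x(s,X(s),u(s))\,ds\Big].
\end{equation}
For smooth data, this is the process
$\bar\theta_x(t,X(t))+\sum_iG_{\bar x_i}\,\bar g^i_x(t,X(t))$ that appears in the
minimum condition of \cite[Theorem 4.2]{AA}.

\begin{definition}
An admissible control $u$ is an \emph{extremal} if, for almost every $(t,\omega)$,
\[
u(t)\in\arg\min_{u'\in U}\big\{u'\cdot B^\top p(t)+f(t,X(t),u')\big\}.
\]
\end{definition}

We measure the regularity of the minimizer by the following condition.
\begin{enumerate}
\item[\textbf{(R$_\beta$)}] For every $(t,x,r)\in[0,T]\times\R^n\times\R^l$, the
function $u\mapsto u\cdot r+f(t,x,u)$ has a unique minimizer $\bu(t,x,r)$ in $U$, and
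\[
|\bu(t,x,r)-\bu(t,x',r')|\leq K\big(|x-x'|+|r-r'|\big)^\beta .
\]
\end{enumerate}

Our examples have $h=G=0$ and use a single input. Given a vector $\ell$ that is not
orthogonal to $\mathcal K$, we select a column of $B$, again denoted by $B$, such that
\begin{equation}\label{kernel}
k(r):=\ell\cdot e^{rA}B\not\equiv0 .
\end{equation}
The set $U$ is then a segment of the corresponding coordinate axis of $\R^l$, which we
identify with an interval of $\R$.

\section{Failure of Sufficiency}\label{s4}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\ran B\subset\ran\sigma$, $\nu\geq1$ and $0<\beta<\beta_*$. For any $T>0$ and
$x_0\in\R^n$ there is a running cost $f$, with $U=[-1,1]$ and $h=G=0$, such that:
\begin{enumerate}
\item[(i)] assumptions \textbf{(H)} and \textbf{(R$_\beta$)} hold;
\item[(ii)] $f$ is defined for all real $u$ and $\frac12\leq f_{uu}\leq\frac32$;
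moreover $\sup_{t,u}[f_x(t,\cdot,u)]_{2\beta-1}<\infty$ if $\beta>1/2$;
\item[(iii)] $\min\J=0$, but there is a continuum of extremals with $\J>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The extremals are adapted to the Brownian filtration. Thus the closed forward-backward
system of the SMP has a continuum of strong solutions. By (ii), $\bu$ is even Lipschitz
in $r$.
\end{remark}

\begin{remark}
The theorem has two limitations. It says nothing about $\beta=\beta_*$, and its cost
does not have the number of derivatives assumed in \cite{AA}. For uniformly convex
costs with bounded $f_{uu}$ the second limitation is unavoidable; see Subsection
\ref{ex}. Section \ref{s7} gives examples with derivatives of all orders.
\end{remark}

\section{A Proof of Theorem \ref{main}}\label{s5}

Increasing $\beta$ strengthens the statement, so we assume
\[
0<\gamma:=\beta_*-\beta<1/(4\nu+2).
\]
In particular $\beta>1/2$. By \eqref{index}, there is $\ell$ orthogonal to
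$\ran[\sigma,\dots,A^{\nu-1}\sigma]$ but not to $\mathcal K$. Then
$\sigma^\top(A^\top)^\nu\ell\neq0$, and so
\begin{equation}\label{order}
c|r|^\nu\leq|\sigma^\top e^{rA^\top}\ell|\leq K|r|^\nu\quad\text{for small }|r|.
\end{equation}
Select the column $B=\sigma\varsigma$ as in \eqref{kernel}, and note that $k(0)=0$. Put
$\ell_t=e^{tA^\top}\ell$, and let $\mathcal L$ be the span of all $\ell_t$, of
dimension $m$. We have $\ell_s\cdot B(t)=k(s-t)$. Hence the projection of $B(t)$ on
$\mathcal L$ never vanishes, and there is $b(t)\in\mathcal L$ with $B(t)\cdot b(t)=1$
and $|b(t)|\leq K$ on $[0,T]$.

In this section we write $X$ and $p$ for $e^{-tA}X-x_0$ and $e^{tA^\top}p$, and we
express $f$ in the new state variable. This does not affect the regularity assertions.
The equations become
\begin{equation}\label{new}
dX=\sigma(t)(\varsigma u\,dt+dW),\qquad p(t)=\E_t\int_t^Tf_x(s,X(s),u(s))\,ds,
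\end{equation}
and $u$ is an extremal if and only if $u=\bu(t,X,B(t)\cdot p)$.

\medskip
\textbf{The cost on one period.} For small $\eps>0$ set
\[
\Gamma=\eps^{-\gamma/4},\quad \eta=\eps^{2/(2\nu+1)},\quad
\kappa=\eps^{\beta-1}\eta=\Gamma^4\sqrt\eta,\quad
L=\lceil\Gamma^2/\kappa^2\rceil,\quad \tau=L(\Gamma+1)\eta .
\]
Our choice of $\gamma$ gives
\begin{equation}\label{sizes}
\sqrt\eta\leq\Gamma^{-8},\qquad \eps^\beta\leq\Gamma^{-8},\qquad
\eps^{1-\beta}\leq\Gamma^{-8},\qquad \kappa\leq\Gamma^{-4},\qquad
\Gamma\eta\leq\tau\leq4\Gamma^{-5}.
\end{equation}
A \emph{period} is an interval $[t_0,t_1]\subset[0,T]$ of length $\tau$. It consists of
$L$ \emph{windows} $[s_i,s_i+\eta]$, each preceded by a gap of length $\Gamma\eta$.

Fix $\chi\in C_c^\infty(\R)$ with $\chi(r)=r$ on $[-1,1]$. Fix a nonzero
$\chi_0\in C_c^\infty(0,1)$ with $0\leq\chi_0\leq\frac12$ and
$\|\chi_0\|_\infty\|\chi''\|_\infty\leq\frac12$. Let $\phi=0$ in the gaps, and
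\[
\phi(t,x)=\eps^\beta\chi_0\Big(\frac{t-s_i}\eta\Big)
\sin\Big(\frac{\ell_{s_i}\cdot x}\eps\Big)\quad\text{on the $i$-th window.}
\]
On the period we define
\begin{equation}\label{deff}
f(t,x,u)=\tfrac12u^2-\eps^\beta\chi(u/\eps^\beta)\,\phi(t,x)+\tfrac12\phi(t,x)^2 .
\end{equation}
Then $\frac12\leq f_{uu}\leq\frac32$, $|f_x|\leq K\eps^{2\beta-1}$,
$|f_{xx}|\leq K\eps^{2\beta-2}$ and $[f_u]_\beta\leq K[\phi]_\beta\leq K$. By uniform
convexity, (i) and (ii) hold on the period, with constants independent of $\eps$. For
$|u|\leq\eps^\beta$ we have $f=\frac12(u-\phi)^2$. By convexity $f\geq0$ everywhere,
and
\begin{equation}\label{linear}
\bu(t,x,r)=\phi(t,x)-r,\qquad f_x(t,x,\bu(t,x,r))=r\,\phi_x(t,x)
\qquad\text{if }|r|\leq\eps^\beta/2 .
\end{equation}

Consider the continuous paths $\omega:[t_0,t_1]\to\R^d$ with $\omega(t_0)=0$, and let
$\E^0$ denote expectation under Wiener measure. For $x\in\R^n$ let
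$X(t)=x+\int_{t_0}^t\sigma(s)\,d\omega(s)$, defined pathwise by integration by parts.
Define $\Phi_{t,s}$ by
\[
\partial_s\Phi_{t,s}=B(s)\,\phi_x(s,X(s))^\top\Phi_{t,s},\qquad \Phi_{t,t}=I .
\]
On the $i$-th window write $\phi_x(t,X(t))=\lambda(t)\ell_{s_i}$, and put
\[
\zeta_i=\int_{s_i}^{s_i+\eta}\lambda(t)\,dt,\qquad S=\sum_{i=1}^L\zeta_i,\qquad
N=B(t_0)\ell_{t_0}^\top .
\]
Since $k(0)=0$, we have $N^2=0$. For fixed $\eps$, the functionals $\Phi_{t,s}$ and $S$
are bounded, and Lipschitz in $\omega$ for the supremum norm.

We need two lemmas. Their constants do not depend on $\eps$, $t_0$ or $x$.

\begin{lemma}\label{flow}
For small $\eps$, under Wiener measure,
\[
\|\Phi_{t_0,t_1}-I-SN\|_2+|\E^0S|\leq K/\Gamma,\qquad \|S\|_2\leq K\Gamma,\qquad
\E^0[S\tanh(S/\Gamma)]\geq c\,\Gamma .
\]
Moreover $\E^0_t|\Phi_{t,t_1}|^2\leq K\Gamma^2$ for every $t$ and every path up to
time $t$.
\end{lemma}

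\begin{proof}
Let $\E_{(i)}$ denote conditioning on the path up to the start of the $i$-th gap. By
\eqref{order}, the Gaussian phase $\ell_{s_i}\cdot X(t)/\eps$ gains a variance of at
least $c\,\Gamma^{2\nu+1}$ in that gap, and at most $K$ in the window. For a Gaussian
variable $Z$ we have $\E\cos Z=e^{-\operatorname{Var}Z/2}\cos\E Z$. Thus
$\E_{(i)}\lambda(t)$ is smaller than any power of $\eps$. Writing a product of two
cosines as a sum, we also get
\[
\E_{(i)}[\lambda(s)\lambda(t)]\geq c\,\eps^{2\beta-2}
\chi_0\Big(\frac{s-s_i}\eta\Big)\chi_0\Big(\frac{t-s_i}\eta\Big)
\]
for $s,t$ in the window. Therefore
\begin{equation}\label{zeta}
|\zeta_i|\leq\kappa,\qquad|\E_{(i)}\zeta_i|\leq\kappa^2\eta,\qquad
\E_{(i)}\zeta_i^2\geq c\kappa^2 .
\end{equation}
So $S$ differs by at most $2\Gamma^2\eta$ from a sum of bounded martingale differences.
This gives $|\E^0S|\leq K/\Gamma$, $\E^0S^2\geq c\,\Gamma^2$ and, by Burkholder's
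inequality, $\E^0S^4\leq K\Gamma^4$. The Paley--Zygmund inequality then gives the bound
on $\E^0[S\tanh(S/\Gamma)]$.

On the $i$-th window, $|\Phi_{s_i,t}|\leq K$ and $|\ell_{s_i}\cdot B(t)|\leq K\eta$.
Hence $\ell_{s_i}^\top\Phi_{s_i,t}=\ell_{s_i}^\top+O(\kappa\eta)$, and
\[
\Phi_{s_i,s_i+\eta}=I+\zeta_iN+R_i,\qquad
R_i=\int_{s_i}^{s_i+\eta}\lambda(t)\big(B(t)\ell_{s_i}^\top-N\big)\,dt
+O(\kappa^2\eta).
\]
In particular $|R_i|\leq K\kappa\tau$ and $|\E_{(i)}R_i|\leq K\kappa^2\eta$. Let $V_i$
be random matrices that are known at the start of the $i$-th gap. Separating
conditional means from martingale differences, we obtain for every $j\leq L$
\begin{equation}\label{sums}
\Big\|\sum_{i\leq j}\zeta_iV_i\Big\|_2\leq K\Gamma\max_i\|V_i\|_2,\qquad
\Big\|\sum_{i\leq j}R_iV_i\Big\|_2\leq K\Gamma\tau\max_i\|V_i\|_2 .
\end{equation}

Let $\Pi_0=I$, $\Pi_j=\Phi_{t_0,s_j+\eta}$ and $Q_j=\sum_{i\leq j}R_i\Pi_{i-1}$. Then
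$\Pi_j=I+\sum_{i\leq j}\zeta_iN\Pi_{i-1}+Q_j$. Since $N^2=0$, this implies
$N\Pi_j=N+NQ_j$, and so
\[
\Pi_j-I-\sum_{i\leq j}\zeta_iN=\sum_{i\leq j}\zeta_iNQ_{i-1}+Q_j .
\]
Let $\Delta<\infty$ be the largest $L^2$ norm of the left side. By \eqref{sums},
\[
\|\Pi_j\|_2\leq K\Gamma+\Delta,\qquad \|Q_j\|_2\leq K\Gamma\tau(\Gamma+\Delta),\qquad
\Delta\leq K\Gamma^2\tau(\Gamma+\Delta).
\]
By \eqref{sizes}, $\Delta\leq K\Gamma^{-2}$. For the last assertion, at most one
remaining window has a gap that begins before $t$, and it contributes a bounded factor.
The same argument applies conditionally to the later windows.
\end{proof}

The next lemma removes one component of the adjoint process during one period.

\begin{lemma}\label{steer}
Let $\eps$ be small and $0<a\leq\eps$. Let $X(t_0)$, $\xi\in\mathcal L$ and
$\theta\in\R$ be $\mathcal F_{t_0}$-measurable, with $|\xi|\leq a$ and
$|\theta|\leq a$. Then there are adapted processes $X,u,p$ on $[t_0,t_1]$ such that $X$
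solves the state equation in \eqref{new}, $u=\bu(t,X,B(t)\cdot p)$, the process
$p+\int_{t_0}^{\cdot}f_x(s,X,u)\,ds$ is a martingale, and almost surely
\[
p(t_0)=\xi,\qquad p(t)\in\mathcal L,\qquad|p(t)|\leq K\Gamma a,\qquad
|p(t_1)-\xi+\theta\ell_{t_0}|\leq Ka/\Gamma .
\]
\end{lemma}

\begin{proof}
First let $(X(t_0),\xi,\theta)=(x,\xi,\theta)$ be deterministic. Let $\mathcal V$ be
the set of non-anticipative Borel functionals $u(t,\omega)$ that are bounded by
$\eps^\beta$ and $\Lambda$-Lipschitz in $\omega$, where $\Lambda$ is chosen below. It
is complete for the supremum norm. Let $\E^u$ refer to the Girsanov measure under which
$\omega-\int\varsigma u\,dt$ is a Brownian motion. The $L^2$ distance between two such
densities is at most $K$ times the supremum distance between the drifts. Hence
\begin{equation}\label{girsanov}
|\E^u_tF-\E^{u'}_tF|\leq K\|u-u'\|_\infty\,(\E^0_t|F|^2)^{1/2}.
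\end{equation}

Put $\Phi=\Phi_{t_0,t_1}$ and
\[
Z=\frac{\theta\,\tanh(S/\Gamma)}{\E^0[S\tanh(S/\Gamma)]}\;b(t_0).
\]
By Lemma \ref{flow}, $|Z|\leq Ka/\Gamma$. Moreover $N^\top b(t_0)=\ell_{t_0}$. So Lemma
\ref{flow}, \eqref{sizes} and \eqref{girsanov} with $u'=0$ give, for all
$u\in\mathcal V$,
\[
\E^u\Phi^\top=I+O(1/\Gamma),\qquad \E^u[\Phi^\top Z]=\theta\ell_{t_0}+O(a/\Gamma).
\]
We may therefore define
\[
\xi^u=(\E^u\Phi^\top)^{-1}\big(\xi-\E^u[\Phi^\top Z]\big),\qquad
p^u(t)=\E^u_t\big[\Phi_{t,t_1}^\top(\xi^u+Z)\big].
\]
Then $p^u(t_0)=\xi$ and $p^u(t_1)=\xi-\theta\ell_{t_0}+O(a/\Gamma)$, and
$|p^u|\leq K\Gamma a$ by Lemma \ref{flow}. Since $\phi_x\in\mathcal L$, the range of
$\Phi_{t,s}^\top-I$ lies in $\mathcal L$. Hence $\xi^u$ and $p^u$ take values in
$\mathcal L$.

Consider the map
\[
u\longmapsto\phi(t,X(t))-B(t)\cdot p^u(t).
\]
By \eqref{sizes}, $|B(t)\cdot p^u|\leq K\Gamma\eps\leq\eps^\beta/2$, so the image is
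bounded by $\eps^\beta$. We evaluate $\E^u_t$ at a path $\omega$ by appending an
independent Brownian motion at time $t$. Replacing $\omega$ by $\omega'$ changes the
extended path by at most $\|\omega-\omega'\|_\infty$, and the drift by at most
$\Lambda\|\omega-\omega'\|_\infty$. Arguing as for \eqref{girsanov}, the image has
Lipschitz constant at most $K\Gamma a\Lambda+K_\eps$, where $K_\eps$ is independent of
$\Lambda$. So the map preserves $\mathcal V$ if $\Lambda=2K_\eps$. Finally,
\eqref{girsanov} gives
\[
|\xi^u-\xi^{u'}|\leq K\Gamma a\|u-u'\|_\infty,\qquad
|p^u-p^{u'}|\leq K\Gamma^2a\|u-u'\|_\infty .
\]
Since $\Gamma^2\eps\to0$, the map is a contraction. Let $u$ be its fixed point and
$p=p^u$. By \eqref{linear}, $u=\bu(t,X,B(t)\cdot p)$.

Because $u$ is Lipschitz, the equation
$\omega(t)=W(t)-W(t_0)+\int_{t_0}^t\varsigma u(s,\omega)\,ds$ has a unique strong
solution. Its law is the Girsanov measure above, and it generates the same filtration
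as $W-W(t_0)$. Along this solution $X$ solves the state equation and
$\Phi_{t_0,t}^\top p(t)$ is a bounded martingale. Equivalently,
$p+\int(B(s)\cdot p)\,\phi_x\,ds$ is a martingale, and by \eqref{linear} the integrand
is $f_x(s,X,u)$.

The fixed point is a limit of Picard iterates, so all these objects are Borel functions
of $(x,\xi,\theta)$. We can thus substitute $\mathcal F_{t_0}$-measurable values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $j\geq j_0$, with $j_0$ large, set
\[
T_j=T(1-2^{-j}),\qquad \Gamma_j=2^{(n+1)j},\qquad \eps_j=\Gamma_j^{-4/\gamma},\qquad
a_j=2^{-j^2/4}.
\]
In $[T_j,T_{j+1}]$ place $m$ periods with parameter $\eps_j$, starting at the times
$T_{j,i}=T_j+i(T_{j+1}-T_j)/m$, $0\leq i<m$. By \eqref{sizes} they do not overlap.
Define $f$ by \eqref{deff} on these periods. Elsewhere let $\phi=0$ and $f=u^2/2$. Then
(i) and (ii) hold, and $f\geq0$. The function $\phi$ is Lipschitz in $x$ on compact
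subintervals of $[0,T)$. So the feedback $u=\phi(t,X)$ defines an admissible control,
and its cost is zero.

As $\rho\to0$, the vectors $\rho^{-i}(e^{\rho A^\top}-I)^i\ell$, $i<m$, converge to a
basis of $\mathcal L$. Hence every $\xi\in\mathcal L$ can be written, linearly in
$\xi$, as
\begin{equation}\label{basis}
\xi=\sum_{i<m}\theta_i\ell_{T_{j,i}},\qquad|\theta_i|\leq K2^{nj}|\xi| .
\end{equation}

Choose $p(0)=\varrho\,b(0)$ with $\varrho\neq0$ and $|p(0)|\leq a_{j_0}$. Outside the
periods keep $p$ constant in time, and let $u=-B(t)\cdot p$. Suppose that
$p(T_j)\in\mathcal L$ and $|p(T_j)|\leq a_j$. Decompose $p(T_j)$ as in \eqref{basis}.
On the $i$-th period apply Lemma \ref{steer} with $\theta=\theta_i$, with $\xi$ the
current value of $p$, and with $a=K_12^{nj}a_j$. For a suitable $K_1$, this $a$ bounds
all the $\theta_i$ and all the successive initial values. Also $a\leq\eps_j$ if $j_0$
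is large. After the $m$ periods only the errors remain, so
\[
|p(T_{j+1})|\leq K2^{nj}a_j/\Gamma_j=K2^{-j}a_j\leq a_{j+1}.
\]

By induction we obtain $X,u,p$ on $[0,T)$, with $u=\bu(t,X,B(t)\cdot p)$ and with
$p+\int f_x\,ds$ a martingale. On $[T_j,T_{j+1}]$ we have
$|p|\leq K\Gamma_j2^{nj}a_j$, which tends to zero. As $f_x$ is bounded,
$p(t)=\E_t\int_t^Tf_x\,ds$. Thus $p$ is the adjoint process of $u$, and $u$ is an
extremal. On $[0,T_{j_0}]$ it equals $-\varrho\,B(t)\cdot b(0)$, so $\J(u)>0$.
Different values of $\varrho$ give different extremals.
\end{proof}

\section{Sufficient Condition of Optimality}\label{s6}

We now show that the exponent in Theorem \ref{main} cannot be raised.

\begin{theorem}\label{suff}
Let $\ran B\subset\ran\sigma$. Assume \textbf{(H)} and \textbf{(R$_\beta$)} with
$\beta_*<\beta\leq1$. Then every extremal is optimal.
\end{theorem}

\begin{proof}
Let $u$ be an extremal with state $X$, and let $\mu=G_x(\E[X(T)])$. Replace $h$ by
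$h+\mu\cdot x$ and $G$ by $0$. This does not change $p$. Since $G$ is convex, a control
$u$ that is optimal for the new cost is optimal for the old one. So we assume $G=0$.

\emph{Step 1: the value function.} Let
$\mathcal H(t,x,r)=\min_{u'\in U}\{u'\cdot r+f(t,x,u')\}$. This function is Lipschitz
in $(x,r)$. Since the minimizer is unique, it is $C^1$ in $(x,r)$, with
$\mathcal H_r=\bu$ and $\mathcal H_x=f_x(t,x,\bu)$. As in \cite{Mas}, consider the
equation
\[
w(t)=D_BP_{T-t}h+\int_t^TD_BP_{s-t}\varphi(s)\,ds,\qquad
\varphi(s,x)=\mathcal H(s,x,w(s,x)).
\]
For large $\Lambda$, Lemma \ref{smoothing} shows that the right side is a contraction
for the norm $\sup_te^{-\Lambda(T-t)}\|w(t)\|_\infty$. It also preserves the closed set
where $[w(t)]_1\leq K_1e^{\Lambda(T-t)}$, for large $K_1$. So there is a bounded
solution that is Lipschitz in $x$. By the last estimate of Lemma \ref{smoothing} with
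exponent $1$, $Dw$ exists, is bounded, and is continuous in $x$. The same then holds
for $D\varphi$.

Put $V(t)=P_{T-t}h+\int_t^TP_{s-t}\varphi(s)\,ds$, so that $D_BV=w$. For any admissible
$u'$ with state $X'$, \eqref{duhamel} and Fubini's theorem give
\begin{equation}\label{rep}
V(t,X'(t))=\E_t\Big[h(X'(T))+\int_t^T(\varphi-u'(s)\cdot w)(s,X'(s))\,ds\Big].
\end{equation}
Hence $\J(u')-V(0,x_0)=\E\int_0^T(f+u'\cdot w-\varphi)\,ds\geq0$, with equality if
$u'=\bu(t,X',w(t,X'))$. It therefore suffices to prove that $B^\top p(t)=w(t,X(t))$.

\emph{Step 2: an equation for the difference.} Define $Y(t)\in\mathcal K$ by
\[
v\cdot Y(t)=e^{tA}v\cdot\big(p(t)-DV(t,X(t))\big),\qquad v\in\mathcal K .
\]
Then $B^\top p(t)=w(t,X(t))+B(t)^\top Y(t)$. The computation that gave \eqref{rep} also
applies to the data $\partial_{e^{TA}v}h$ and $\partial_{e^{sA}v}\varphi(s)$. In it,
$V(t)$ and $w(t)$ become $\partial_{e^{tA}v}V(t)$ and $\partial_{e^{tA}v}w(t)$.
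Subtracting the result from \eqref{adjoint}, we find
\[
v\cdot Y(t)=\E_t\int_t^T\partial_{e^{sA}v}
\big[f(s,\cdot,u(s))+u(s)\cdot w(s,\cdot)-\varphi(s,\cdot)\big](X(s))\,ds .
\]
Let $F(s,x,r)=\mathcal H(s,x,w(s,x)+r)-\varphi(s,x)$. For $y\in\mathcal K$ define
$\Psi_s(y)\in\mathcal K$ by
\[
v\cdot\Psi_s(y)=(\partial_{e^{sA}v}F)(s,X(s),B(s)^\top y),\qquad v\in\mathcal K,
\]
where the derivative is taken in $x$. Since $u$ is an extremal, the formulas for
$\mathcal H_x$ and $\mathcal H_r$ give
\begin{equation}\label{Y}
Y(t)=\E_t\int_t^T\Psi_s(Y(s))\,ds .
\end{equation}
In particular $Y$ has a continuous version. The field $\Psi$ is bounded and continuous
in $y$, and $\Psi_s(0)=0$. Moreover $F_r=\bu(s,x,w(s,x)+r)$ is $\beta$-H\"older in $x$,
so $[F(s,\cdot,r)-F(s,\cdot,r')]_\beta\leq K|r-r'|$. By \eqref{average},
\begin{equation}\label{lip}
\big|\E_t[\Psi_s(y)-\Psi_s(y')]\big|\leq K(s-t)^{-\alpha}|y-y'|,\qquad t<s .
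\end{equation}
By approximation, this also holds for bounded $\mathcal F_t$-measurable $y$ and $y'$.

\emph{Step 3: $Y$ vanishes.} Suppose that $Y(t_1)=0$, as is the case for $t_1=T$. Let
$t_0=(t_1-\delta)^+$ and $\vartheta=1-\alpha\in(\frac12,1]$. Put
\[
\mathcal A_{s,t}=\int_s^t\Psi_r(Y(r))\,dr,\qquad
\mathcal N=\sup_{t_0\leq s<t\leq t_1}\frac{\|\mathcal A_{s,t}\|_2}{(t-s)^\vartheta}
<\infty,\qquad M(t)=\E_t\mathcal A_{t_0,t_1}.
\]
By \eqref{Y}, $Y(t)=\E_t\mathcal A_{t,t_1}$ and
$Y(t)-Y(s)=M(t)-M(s)-\mathcal A_{s,t}$. Both $\|Y(t)\|_2$ and $\|M(t_1)-M(t_0)\|_2$ are
at most $\mathcal N\delta^\vartheta$.

Fix $s<t$ in $[t_0,t_1]$, divide $[s,t]$ into $2^j$ equal intervals $[s',t']$, and put
\[
\Sigma_j=\sum_{[s',t']}\E_{s'}\int_{s'}^{t'}\Psi_r(Y(s'))\,dr .
\]
Removing the conditional expectations changes this sum by a sum of martingale
differences of norm $O(2^{-j/2})$. By continuity and bounded convergence,
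$\Sigma_j\to\mathcal A_{s,t}$ in $L^2$. By \eqref{lip},
$\|\Sigma_0\|_2\leq K(t-s)^\vartheta\mathcal N\delta^\vartheta$. If $r'$ denotes the
midpoint of $[s',t']$, then
\[
\Sigma_{j+1}-\Sigma_j=\sum\E_{r'}\int_{r'}^{t'}
\big(\Psi_r(Y(r'))-\Psi_r(Y(s'))\big)\,dr
+\sum(\E_{r'}-\E_{s'})\int_{r'}^{t'}\Psi_r(Y(s'))\,dr .
\]
The increments of $M$ are orthogonal, so
\[
\sum\|Y(r')-Y(s')\|_2\leq\big(2^{j/2}+2^{j(1-\vartheta)}\big)\mathcal N\delta^\vartheta
\leq2\cdot2^{j/2}\mathcal N\delta^\vartheta .
\]
By \eqref{lip}, the first sum in $\Sigma_{j+1}-\Sigma_j$ thus has norm at most
$K(2^{-j}(t-s))^\vartheta2^{j/2}\mathcal N\delta^\vartheta$. The terms of the second
sum are orthogonal, and \eqref{lip} with $y'=0$ gives it the same bound.

Since $\vartheta>1/2$, we can sum over $j$, and we obtain
$\mathcal N\leq K\delta^\vartheta\mathcal N$. For a small $\delta$, independent of
$t_1$, this forces $\mathcal N=0$, and so $Y=0$ on $[t_0,t_1]$. After finitely many
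steps $Y\equiv0$.
\end{proof}

\subsection{Example}\label{ex}

Let $n\geq2$ and $U=[-1,1]$, and consider the chain of integrators
\[
dX_1=u\,dt+dW,\qquad dX_{i+1}=X_i\,dt\quad(1\leq i<n).
\]
Here $\nu=n-1$ and $\beta_*=(2n-2)/(2n-1)$. Our theorems also determine how smooth a
uniformly convex cost must be in the state.

Let $1<s<2$. Assume \textbf{(H)}, and assume that for $|u|\leq2$ the cost $f$ is
bounded and satisfies $c\leq f_{uu}\leq K$ and $[f_x]_{s-1}\leq K$. Second differences
of $f$ in $x$ with step $z$ are $O(|z|^s)$. Also
$f_u(u)=(f(u+\rho)-f(u))/\rho+O(\rho)$. Taking $\rho=|z|^{s/2}$ for $|z|\leq1$, we see
that second differences of the bounded function $f_u$ are $O(|z|^{s/2})$. Since
$s/2<1$, this means that $[f_u]_{s/2}\leq K$. Uniform convexity then gives
\textbf{(R$_{s/2}$)}.

By Theorems \ref{suff} and \ref{main}, the SMP is sufficient throughout this class if
$s>2\beta_*$, and fails to be sufficient for some cost in the class if $s<2\beta_*$.
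For $n=2$ the critical smoothness is $4/3$.

\section{A Class of smooth costs}\label{s7}

If the minimizer is allowed to jump, smoothness of the cost does not restore
sufficiency. In this section we do not assume $\ran B\subset\ran\sigma$.

\begin{theorem}\label{smooth}
Suppose that $\mathcal K\not\subset\ran\sigma$. For any $T>0$ and $x_0\in\R^n$ there is
a nonnegative $\phi\in C^\infty([0,T]\times\R^n)$, bounded together with each of its
derivatives in $x$, such that the problem with
\[
U=[0,1],\qquad f(t,x,u)=u\,\phi(t,x),\qquad h=G=0
\]
has an extremal with $\J>0$. Since $\J(0)=0$, this extremal is not optimal.
\end{theorem}

\begin{proof}
Replacing $x$ by $x-e^{tA}x_0$, we assume $x_0=0$. Choose $\ell$ with
$\sigma^\top\ell=0$ that is not orthogonal to $\mathcal K$, and select the column $B$
as in \eqref{kernel}. Let $X$ be the state for $u\equiv1$. We take
$u=\mathbf 1_{[0,\zeta)}$ for a stopping time $\zeta\leq T$. After $\zeta$ we have
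$p=0$, so the minimum condition holds there because $\phi\geq0$. It remains to arrange
that
\begin{equation}\label{goal}
-B\cdot p(t)=-\E_t\int_t^\zeta e^{(s-t)A}B\cdot\phi_x(s,X(s))\,ds\ \geq\ \phi(t,X(t))
\quad\text{on }\{t<\zeta\}.
\end{equation}

\emph{Case 1: $k(0)\neq0$.} Normalize $\ell\cdot B=1$. Let $\psi$ be smooth and convex,
zero on $(-\infty,0]$ and positive on $(0,\infty)$. For small $\delta>0$ put
\[
R(t,x)=\delta^3+t/2-\ell\cdot x-\delta|x|^2,\qquad\phi=\psi(R).
\]
The function $\phi$ has compact support. Let $\zeta$ be the first zero of
$R_t:=R(t,X(t))$. We have $d(\ell\cdot X)=(1+\ell\cdot AX)\,dt$. So, until $|X|$
reaches $\delta$, we have $\ell\cdot X(t)\geq3t/4$ and
$R_t\leq\delta^3-t/4-\delta|X(t)|^2$. It follows that $0<\zeta\leq4\delta^3<T$ and that
$|X|\leq\delta$ on $[0,\zeta]$.

On this interval, for small $\delta$, the drift of $R_t$ is at least $-3/4$, and
$(\ell+2\delta X(s))\cdot e^{(s-t)A}B\geq3/4$. Since $\psi$ is convex and nondecreasing
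and $\psi(R_\zeta)=0$, It\^o's formula gives
\[
\phi(t,X(t))\leq\tfrac34\,\E_t\int_t^\zeta\psi'(R_s)\,ds\leq-B\cdot p(t).
\]
This is \eqref{goal}. The cost is positive because $\zeta>0$.

\emph{Case 2: $k(0)=0$.} The function $k$ vanishes at $0$ to an order less than $n$.
Changing the sign of $\ell$ if necessary, we have $k(r)\geq cr^n$ on some interval
$[0,T_0]$ with $T_0\leq T$. For $j\geq j_0$, with $j_0$ large, set
\[
t_j=T_0(1-2^{-j}),\quad\eta_j=2^{-(2n+6)j},\quad\eps_j=\eta_j^{3/2},\quad
a_j=2^{-j^2},\quad I_j=[t_j,t_j+\eta_j].
\]
Let $z_j(t,x)=\ell\cdot e^{(t_j-t)A}(x-\E X(t))$. With $\chi_0$ as in Section \ref{s5},
define
\[
\phi(t,x)=a_j\,\chi_0\Big(\frac{t-t_j}{\eta_j}\Big)
\Big(2-\sin\frac{z_j(t,x)}{\eps_j}\Big)\quad\text{for }t\in I_j,
\]
and $\phi=0$ at all other times. The sequence $a_j$ decays faster than any exponential,
so $\phi$ has the required regularity.

The phase
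\[
Z_j(t):=\frac{z_j(t,X(t))}{\eps_j}
=\frac1{\eps_j}\int_0^t\ell^\top e^{(t_j-r)A}\sigma\,dW(r)
\]
is a Gaussian martingale. Since $\sigma^\top\ell=0$, it gains a variance of at most $K$
on $I_j$. Let $\zeta$ be the first $t_j$ at which $\cos Z_j(t_j)<0$, and let
$\zeta=T_0$ if there is none. Then $\zeta>t_{j_0}$ with positive probability, so the
cost is positive. For $t<\zeta$,
\[
-B\cdot p(t)=\sum_jk(t_j-t)\,\frac{a_j}{\eps_j}\,
\E_t\Big[\mathbf 1_{\{\zeta>t_j\}}\int_{I_j\cap[t,T]}
\chi_0\Big(\frac{s-t_j}{\eta_j}\Big)\cos Z_j(s)\,ds\Big].
\]
If $t\leq t_j$, we condition on $\mathcal F_{t_j}$ and find that the $j$-th term is at
least
\begin{equation}\label{term}
c\,k(t_j-t)\,a_j\eta_j^{-1/2}\,
\E_t\big[\mathbf 1_{\{\zeta\geq t_j\}}(\cos Z_j(t_j))^+\big]\geq0 .
\end{equation}
This proves \eqref{goal} when $t$ lies in no $I_j$.

Now let $t\in I_j$ and $t<\zeta$, so that $\zeta\geq t_{j+1}$. Since $k(0)=0$, the
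$j$-th term is at least $-Ka_j\eta_j^2/\eps_j\geq-Ka_j$. We claim that
\[
\E_t(\cos Z_{j+1}(t_{j+1}))^+\geq1/6 .
\]
If $\sigma^\top e^{rA^\top}\ell\equiv0$, then $Z_{j+1}\equiv0$ and the claim is clear.
Otherwise $\sigma^\top e^{rA^\top}\ell$ vanishes at $0$ to an order less than $n$, so
the conditional variance of $Z_{j+1}(t_{j+1})$ is at least
$c\,2^{-2nj}\eps_{j+1}^{-2}\geq4$. From $(\cos z)^+\geq\frac12(\cos z+\cos^2z)$ we get
the lower bound $\frac14(1-e^{-8})-\frac12e^{-2}>\frac16$.

By \eqref{term}, the $(j+1)$-th term is therefore at least
$c\,2^{-nj}a_{j+1}\eta_{j+1}^{-1/2}\geq c\,2^ja_j$, and the later terms are
nonnegative. For large $j_0$ we conclude that
\[
-B\cdot p(t)\geq(c\,2^j-K)a_j\geq3a_j\geq\phi(t,X(t)).
\]
This is \eqref{goal}.
\end{proof}

\begin{remark}
After the change of variable $x\mapsto e^{-tA}x$, the problems of Theorem \ref{smooth}
satisfy the smoothness assumptions (H$_m$) of \cite{AA} for every $m$. The control set
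is convex and the Hamiltonian is linear in the control. Thus convexity in the state
cannot be deleted from \cite[Theorem 6.1]{AA}, even when the coefficients are
deterministic, the system is hypoelliptic and the control acts only in the directions
of the noise.
\end{remark}

\end{document}
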